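# FORWARD-BACKWARD AND BACKWARD-FORWARD ALGORITHMS WITH VARIABLE STEPS, UP TO THE CRITICAL RELAXATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider the relaxed forward-backward algorithm for a solvable inclusion $0\in Ax+Bx$, where $A$ is maximally $\rho$-cohypomonotone, $B$ is $\beta$-cocoercive and $\rho<\beta$. The steps $\gamma_n$ vary, and the relaxations $\lambda_n$ range over the closed interval $[0,\delta_n]$, whose critical endpoint is given by the theory of averaged operators. We prove that the fixed-point residual tends to zero for every such problem if, and only if, two explicit series diverge. The iterates then converge weakly to a solution. For $\rho\ne0$ nothing else is assumed. For $\rho=0$ we require that $(\gamma_n)$ have bounded variation, or that $(\gamma_n,\lambda_n)$ not accumulate at $(0,2)$. The same criterion holds for the backward-forward algorithm when the relative increases of $\gamma_n-\rho$ are summable. For $\rho=0$, steps decreasing to zero and critical relaxations, it reads $\sum\gamma_n^5=+\infty$.

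KEYWORDS. Monotone inclusion, forward-backward algorithm, cohypomonotonicity, variable step size

MSC: 47H05, 47J25, 65K15, 90C25

## 1. INTRODUCTION

Since Lions and Mercier [13] and Passty [16], the standard way to approach a zero of $A+B$, with $B$ cocoercive, has been to alternate an explicit step on $B$ with an implicit step on $A$. Attouch, Peypouquet and Redont [4] showed that the order can be reversed, and that an involution exchanges the two methods once $A$ is allowed to be cohypomonotone. Their main results [4, Theorems 3.2 and 3.4] give a vanishing residual, weak convergence of the iterates, and strong convergence of their images under $B$. The step is constant, and the relaxations obey a Krasnoselskii-Mann condition.

Other works allow more parameters. Using the averagedness constant of [15], Combettes and Yamada [10] treat monotone operators, variable steps bounded away from $0$ and $2\beta$, and relaxations bounded away from $0$ and $\delta_n=2-\gamma_n/(2\beta)$. Bartz, Dao and Phan [5] obtain the corresponding bound $\delta$ for cohypomonotone operators and longer constant steps (see also [11]), with convergence when $\sum\lambda_n(\delta-\lambda_n)=+\infty$. Vanishing steps are classical for the unrelaxed proximal point algorithm, where the sharp condition $\sum\gamma_n^2=+\infty$ is due to Brézis and Lions [7] (see [9, Theorem 5.1] for the known variants). Methods whose fixed points depend on the step are handled by relocation in [14, 2, 3], and an accelerated backward-forward method appears in [17].

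The theorems of [4, 5, 10] give sufficient conditions, and they draw convergence from the gap between $\lambda_n$ and its upper bound. We ask which sequences $(\gamma_n,\lambda_n)$ actually work when this gap may be zero and the steps may vanish. The answer is a test on two series. It is necessary and sufficient for the residual of the forward-backward algorithm to vanish on all solvable problems, with one restriction: if $\rho=0$ and the parameters accumulate at $(0,2)$, the steps must have bounded variation. Away from that corner, the test is also necessary for weak convergence. At the corner, the usual planar rotations are no longer the worst case, and we construct an obstruction with a travelling wave packet. For the backward-forward algorithm we obtain the same test under a growth condition on the steps, which all nonincreasing sequences satisfy.

Section 2 introduces the algorithms and some identities. Section 3 proves that the test is sufficient, and Section 4 that it is necessary. Section 5 lists the questions left open.

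## 2. THE ALGORITHMS WITH VARIABLE STEPS

Let $\mathscr H$ be a real Hilbert space. For $F:\mathscr H\rightrightarrows\mathscr H$, write $J_{\gamma F}=(I+\gamma F)^{-1}$ and $F_\gamma=(F^{-1}+\gamma I)^{-1}$. The operator $F$ is *maximally $\rho$-cohypomonotone* if $F_\rho$ is maximally monotone. A function $B$ is *$\beta$-cocoercive* if $\langle Bx-Bx',x-x'\rangle\ge\beta\|Bx-Bx'\|^2$ for all $x,x'$. We use two facts from [4, Lemmas 2.1 and 3.1]:

- $(F_{-\gamma})_\gamma=F$, and $J_{\gamma F}=I-\gamma F_\gamma$ for $\gamma\neq0$.
- For $\alpha>0$, $F$ is maximally $(\gamma-\alpha)$-cohypomonotone if, and only if, $F_\gamma$ is everywhere defined, single-valued and $\alpha$-cocoercive.

Fix $\beta>0$ and $\rho<\beta$, and put $\kappa=\beta-\rho$. Let $\mathscr C$ be the class of pairs $(A,B)$, on any real Hilbert space, such that $A$ is maximally $\rho$-cohypomonotone, $B:\mathscr H\to\mathscr H$ is $\beta$-cocoercive, and $Z=\operatorname{zer}(A+B)\ne\emptyset$. The letter $C$ stands for positive constants that do not depend on iteration indices.

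### 2.1. The algorithms and their parameters

To a step $\gamma>\max\{\rho,0\}$ we associate
$$\alpha=\gamma-\rho,\qquad t=\frac{\gamma-2\rho}{2\kappa},\qquad H=\frac{4\alpha\beta-\gamma^2}{2\kappa},\qquad\delta=\frac H\gamma .$$
Then $1-t=(2\beta-\gamma)/(2\kappa)$, and expansion gives
$$H=2\alpha-2\kappa t^2=2\beta-2\kappa(1-t)^2=2\beta t+\gamma(1-t).\tag{1}$$
For $\tau\in\mathbf R$, set
$$\sigma(\tau)=H/2+\kappa(t-\tau)^2=\alpha-2\kappa\tau t+\kappa\tau^2 .$$
A subscript $n$ means that $\gamma=\gamma_n$.

The parameters are always *admissible*: $\gamma_n>\max\{\rho,0\}$ and $0\le\lambda_n\le\delta_n$. Thus $h_n:=\lambda_n\gamma_n$ satisfies $0\le h_n\le H_n\le2\min\{\alpha_n,\beta\}$. By (1), the sequences $t_n,\gamma_n,\alpha_n$ are bounded. If $\rho\ne0$ then $\inf\alpha_n>0$, since $\alpha_n\ge\max\{-\rho,\gamma_n^2/(4\beta)\}$. Hence, for every $\rho$,
$$\gamma_n+|t_n|+|\rho|\le C\alpha_n.\tag{2}$$

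The forward-backward algorithm is
$$\text{(FB)}\qquad y_n=x_n-\gamma_nBx_n,\qquad z_n=J_{\gamma_nA}y_n,\qquad x_{n+1}=x_n+\lambda_n(z_n-x_n).$$
The backward-forward algorithm is
$$\text{(BF)}\qquad\begin{cases}v_n=J_{\gamma_nA}u_n,\qquad w_n=v_n-\gamma_nBv_n,\qquad\tilde u_n=u_n+\lambda_n(w_n-u_n),\\ u_{n+1}=\tilde u_n+(\gamma_{n+1}-\gamma_n)A_{\gamma_n}\tilde u_n.\end{cases}$$
The last line is the relocation of [14, 2]. It ensures that $v_{n+1}=J_{\gamma_nA}\tilde u_n$ and $A_{\gamma_{n+1}}u_{n+1}=A_{\gamma_n}\tilde u_n$, so one resolvent per iteration suffices. For a constant step, these are the algorithms of [4].

### 2.2. The residual

Let $(A,B)\in\mathscr C$ and define
$$E_\gamma x=\tfrac1\gamma\big(x-J_{\gamma A}(x-\gamma Bx)\big),\qquad R(x)=\|E_{2\beta}x\|.$$
The zero set of $E_\gamma$ is $Z$, and (FB) reads $x_{n+1}=U_nx_n$ with $U_n=I-h_nE_{\gamma_n}$. We call $R$ the *residual*.

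To a pair $(x,\gamma)$ we attach
$$e=E_\gamma x,\qquad b=Bx,\qquad z=x-\gamma e,\qquad a=e-b\in Az,\qquad\eta=b-te,$$
and the triple $\xi=(x-\alpha e,e,te)$. On $\mathscr H^3$, define
$$q(p,e,s)=\langle e,p\rangle+\kappa\|s\|^2,\qquad\Phi_\tau(p,e,s)=p+2\kappa\tau s-\kappa\tau^2e .$$
For every $\tau$,
$$q(p,e,s)=\langle e,\Phi_\tau(p,e,s)\rangle+\kappa\|s-\tau e\|^2,\tag{3}$$
and the triple attached to $(x,\gamma)$ satisfies $\Phi_\tau\xi=x-\sigma(\tau)e$.

**Lemma 2.1.** *Let $\Delta$ denote the difference between quantities attached to $(x,\gamma)$ and $(x',\gamma')$. The numbers $P=\langle\Delta a,\Delta z\rangle+\rho\|\Delta a\|^2$ and $Q=\langle\Delta b,\Delta x\rangle-\beta\|\Delta b\|^2$ are nonnegative, and*
$$q(\Delta\xi)=P+Q+\kappa\|\Delta\eta\|^2.\tag{4}$$
*If $\gamma=\gamma'$, then $q(\Delta\xi)=\langle\Delta e,\Delta x\rangle-\frac H2\|\Delta e\|^2$ and, for all $h$,*
$$\|\Delta x\|^2-\|\Delta x-h\Delta e\|^2=2h\big(P+Q+\kappa\|\Delta\eta\|^2\big)+h(H-h)\|\Delta e\|^2,\tag{5}$$
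$$\tfrac\gamma2t(1-t)\|\Delta e\|^2=(1-t)Q-tP-\big\langle\Delta\eta,\ \Delta x-2\beta t\Delta e+(\kappa t-\beta)\Delta\eta\big\rangle.\tag{6}$$
*In particular, each $U_n$ is nonexpansive, $E_{2\beta}$ is $\beta$-cocoercive, and $R$ is $1/\beta$-Lipschitz.*

*Proof.* The signs express the monotonicity of $A_\rho$ and the cocoercivity of $B$. The equalities use only $a=e-b$ and $z=x-\gamma e$. Substituting these relations gives
$$P+Q=\langle\Delta e,\Delta(x-\alpha e)\rangle+2\kappa\langle\Delta b,\Delta(te)\rangle-\kappa\|\Delta b\|^2,$$
which is (4). For $\gamma=\gamma'$, the value of $q(\Delta\xi)$ comes from (1), and (5) follows. For (6), put $\Delta b=t\Delta e+\Delta\eta$ in $Q$, subtract $t(P+Q)$ as given by (4), and use $H/2-\beta t=\gamma(1-t)/2$. The last assertions follow from $h_n\le H_n$, and from $H=2\beta$ at $\gamma=2\beta$. □

**Lemma 2.2.**

(i) *For all $x$ and $n$, $R(x)\le C\|E_{\gamma_n}x\|$ and $\alpha_n\|E_{\gamma_n}x\|\le CR(x)$.*

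(ii) *If $a\in Az$, then $R(z)+\|E_{\gamma_n}z\|\le C\|a+Bz\|$.*

(iii) *Let $(x_n)$ be any bounded sequence with $R(x_n)\to0$. Then $Bx_n\to Bx^*$ for every $x^*\in Z$. If, in addition, $\|x_n-x^*\|$ converges for every $x^*\in Z$, then $(x_n)$ converges weakly to a point of $Z$.*

*Proof.* (i) For $x=x'$, the inequality $P\ge0$ reads $\langle e-e',\alpha e-\alpha'e'\rangle\le0$. So $e$ lies in the ball with diameter $[e',(\alpha'/\alpha)e']$, and $\|e\|\le\max\{1,\alpha'/\alpha\}\|e'\|$. Apply this to $\gamma_n$ and $2\beta$, in both orders.

(ii) Put $e=E_{\gamma_n}z$ and $e'=a+Bz$. Since $e-Bz\in A(z-\gamma_ne)$, cohypomonotonicity gives $\langle e-e',\alpha_ne+\rho e'\rangle\le0$. Hence $\|e\|\le\max\{1,|\rho|/\alpha_n\}\|e'\|$. Conclude with (2) and (i).

(iii) Write $E=E_{2\beta}$. By (4), $\kappa\|Bx_n-Bx^*-Ex_n\|^2\le\langle Ex_n,x_n-x^*\rangle\to0$. Along a subsequence converging weakly to $\bar x$,
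$$\beta\|Ex_n-E\bar x\|^2\le\langle Ex_n-E\bar x,x_n-\bar x\rangle\to0,$$
so $\bar x\in Z$. All weak cluster points thus lie in $Z$, and the last assertion is Opial's lemma [6]. □

## 3. CONVERGENCE: SUFFICIENT CONDITIONS

**Assumption 1.**
The parameters satisfy $\gamma_n>\max\{\rho,0\}$ and $0\le\lambda_n\le\delta_n$.
At least one of the following holds:

(a) $\rho\ne0$, or $(0,2)$ is not a cluster point of $(\gamma_n,\lambda_n)$;

(b) $\sum|\gamma_{n+1}-\gamma_n|<+\infty$.

The test bears on the series
$$\Sigma_1=\sum_nh_n\big[H_n-h_n+\gamma_n^2(\gamma_n-2\rho)^2\big],\qquad\Sigma_2=\sum_nh_n\big[H_n-h_n+(\gamma_n-2\beta)^2\big].$$
Three observations will be useful.

1. By (1), $2\beta-h_n=H_n-h_n+2\kappa(1-t_n)^2$. So $\Sigma_2$ and $\sum h_n(2\beta-h_n)$ converge or diverge together.

2. Put $\tau_*=\max\{-\rho,0\}/\kappa\in[0,1[$. In case (a),
$$C^{-1}\gamma_n^2t_n^2\le(t_n-\tau_*)^2\le C(H_n-h_n+\gamma_n^2t_n^2).\tag{7}$$
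For $\rho>0$, this holds because $\gamma_n>\rho$. For $\rho<0$, we have $t_n-\tau_*=\gamma_n/(2\kappa)$ and $t_n>\tau_*>0$. For $\rho=0$, there is $c>0$ such that $\gamma_n<c$ implies $\delta_n-\lambda_n\ge c$, hence $H_n-h_n\ge\gamma_n^2$. The indices with $\gamma_n\geq c$ are treated as for $\rho>0$.

3. In case (b), $\Sigma_1=\Sigma_2=+\infty$ implies
$$\sum_nh_n\big[H_n-h_n+\gamma_n^2t_n^2(1-t_n)^2\big]=+\infty.\tag{8}$$
Indeed, $(\gamma_n)$ converges. Compare with $\Sigma_2$ if the limit is $2\beta$, and with $\Sigma_1$ otherwise.

### 3.1. Two estimates

Let $(x_n)$ be generated by (FB). Write $R_n=R(x_n)$, and let $e_n,a_n,b_n,\eta_n$ be attached to $(x_n,\gamma_n)$. Given $x^*\in Z$, replacing $(A,B)$ with $(A(x^*+\cdot)+Bx^*,\ B(x^*+\cdot)-Bx^*)$ translates $x_n,z_n$ and preserves $e_n,R_n$. In this subsection and in the proofs below, we therefore normalize: $0\in A0$ and $B0=0$.

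**Lemma 3.1.** *The sequences $x_n,z_n,b_n,\eta_n,\alpha_ne_n,t_ne_n$ are bounded, $R_{n+1}\le CR_n$, and*
$$\sum_nh_n\Big[(H_n-h_n)\|e_n\|^2+\|\eta_n\|^2+\gamma_n^2t_n^2(1-t_n)^2\|e_n\|^4\Big]<+\infty.\tag{9}$$

*Proof.* Apply Lemma 2.1 to $(x_n,\gamma_n)$ and $(0,\gamma_n)$. By (5), $\|x_n\|$ is nonincreasing, and $h_n[P_n+Q_n+\|\eta_n\|^2+(H_n-h_n)\|e_n\|^2]$ is summable. Boundedness follows from Lemma 2.2 (i) and (2). Since $h_n\le2\alpha_n$, we also get $R_{n+1}\le R_n+h_n\|e_n\|/\beta\le CR_n$.

The numbers $X_n=\gamma_n|t_n(1-t_n)|\,\|e_n\|^2$ are bounded, and (6) gives $X_n\le C(P_n+Q_n+\|\eta_n\|)$. Multiplying by $X_n$ and using Young's inequality yields $X_n^2\le C(P_n+Q_n+\|\eta_n\|^2)$. □

Estimate (9) will make $R_n$ small along a subsequence. Since the maps $U_n$ change, we must also show that a small residual stays small. We do so by following an average of past triples. Its updating rule is modelled on the transportation formula for enlargements of monotone operators [8].

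**Proposition 3.2.** *For each bounded real sequence $(\tau_k)$ there is $C$ such that, for all $m\le n$,*
$$R_n^2\le C\Big(R_m+\sum_{k=m}^{n-1}\big[h_k(t_k-\tau_k)^2\|e_k\|^2+|\tau_{k+1}-\tau_k|\big]\Big).$$

*Proof.* Let $\mathscr G$ be the set of triples attached to the pairs $(x_k,\gamma_k)$ and $(x_k,2\beta)$, $k\ge0$. Their first components form a bounded set, and so do their third components.

A *mean* is a triple $\bar\xi=(\bar p,\bar e,\bar s)$ together with a number $\varepsilon\ge0$, such that $\bar p$ and $\bar s$ lie in the respective convex hulls of these two sets, and
$$q(\bar\xi-\xi)\ge-\varepsilon\qquad\text{for all }\xi\in\mathscr G.$$
By (4), each element of $\mathscr G$ is a mean with $\varepsilon=0$. Fix $\Lambda>\sup_k\sigma_k(\tau_k)$. A mean is *centered at* $(x,\tau)$ if $\Phi_\tau\bar\xi=x+\Lambda\bar e$. Its *energy* is then
$$V=\varepsilon+\Lambda\|\bar e\|^2+4\kappa\|\bar s-\tau\bar e\|^2 .$$
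Adding a vector $v$ to $\bar e$ changes $q(\bar\xi-\xi)$ by $\langle v,\bar p-p\rangle$, and changes $\Phi_\tau\bar\xi-\Lambda\bar e$ by $-(\Lambda+\kappa\tau^2)v$. So a centering defect of norm $r$ can be removed by modifying $\bar e$ and $\varepsilon$ by at most $Cr$.

*Start.* The triple attached to $(x_m,2\beta)$ has a defect of norm at most $CR_m$ at $(x_m,\tau_m)$. Since $(R_m)$ is bounded, there is a mean centered at $(x_m,\tau_m)$ with $V\le CR_m$.

*One iteration.* Take a mean centered at $(x_k,\tau_k)$, and let $\xi=(p,e,s)$ be attached to $(x_k,\gamma_k)$. Dropping the index $k$, set
$$\theta=\frac h{\Lambda+\sigma},\qquad c=\frac{2\Lambda}{\Lambda+\sigma},\qquad\chi=q(\xi-\bar\xi)\ge-\varepsilon,$$
where $\sigma=\sigma_k(\tau_k)$. Since $0\le h\le2\sigma\le2\Lambda$, we have $0\le\theta\le1$ and $1\le c\le c+\theta\le2$. Define
$$\bar\xi^+=(1-\theta)\bar\xi+\theta\xi,\qquad\varepsilon^+=(1-\theta)(\varepsilon+\theta\chi)\ge0 .$$
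This is a mean because, for $\xi'\in\mathscr G$,
$$q(\bar\xi^+-\xi')=(1-\theta)q(\bar\xi-\xi')+\theta q(\xi-\xi')-\theta(1-\theta)\chi\ge-\varepsilon^+ .$$
It is centered at $(x_{k+1},\tau)$, since $\Phi_\tau\bar\xi^+-\Lambda\bar e^+=x_k-\theta(\sigma+\Lambda)e=x_{k+1}$.

Put $d=e-\bar e$ and $W=\|(t-\tau)e-(\bar s-\tau\bar e)\|^2$. By (3),
$$\chi=-\sigma\|d\|^2-(\Lambda+\sigma)\langle d,\bar e\rangle+\kappa W .$$
As $\Lambda\theta\le c\sigma$, it follows that
$$\Lambda\|\bar e^+\|^2-\Lambda\|\bar e\|^2=\theta\big[c(\kappa W-\chi)+(\Lambda\theta-c\sigma)\|d\|^2\big]\le\theta c(\kappa W-\chi).$$
Also $\varepsilon^+-\varepsilon=\theta[(1-\theta)\chi-\varepsilon]$. The first two terms of $V$ therefore increase by at most
$$\theta\big[2\kappa W-\varepsilon-(c+\theta-1)\chi\big]\le2\kappa\theta W\le4\kappa\theta\big[(t-\tau)^2\|e\|^2+\|\bar s-\tau\bar e\|^2\big].$$
By convexity, the third term increases by at most $4\kappa\theta[(t-\tau)^2\|e\|^2-\|\bar s-\tau\bar e\|^2]$. Altogether,
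$$V^+\le V+(8\kappa/\Lambda)\,h(t-\tau)^2\|e\|^2 .$$
The centering equation bounds $\bar e^+$ uniformly. Hence recentering at $(x_{k+1},\tau_{k+1})$ adds at most $C|\tau_{k+1}-\tau_k|$ to the energy.

*End.* We reach a mean centered at $(x_n,\tau_n)$, whose energy $V$ satisfies the announced bound. Test it against the triple attached to $(x_n,2\beta)$, for which $\|e\|=R_n$, $t=1$ and $\sigma=\beta+\kappa(1-\tau_n)^2$. By (3),
$$-\varepsilon\le-\langle e-\bar e,\sigma e+\Lambda\bar e\rangle+\kappa\|(1-\tau_n)e-(\bar s-\tau_n\bar e)\|^2\le-\beta R_n^2+CR_n\sqrt V+CV .$$
Thus $R_n^2\le CV$. □

### 3.2. Convergence of the forward-backward algorithm

**Theorem 3.3.** *Suppose that Assumption 1 holds and that $\Sigma_1=\Sigma_2=+\infty$. For every $(A,B)\in\mathscr C$ and every $x_0$, the sequences produced by (FB) satisfy:*

(i) *$R(x_n)\to0$ and $\|z_n-x_n\|\to0$.*

(ii) *$x_n\rightharpoonup x$ and $z_n\rightharpoonup x$ for some $x\in\operatorname{zer}(A+B)$.*

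(iii) *$Bx_n\to Bx$, $Bz_n\to Bx$ and $y_n+\gamma_nBx\rightharpoonup x$.*

(iv) *If $\rho\ne0$ or $\inf\gamma_n>0$, then $A_{\gamma_n}y_n\to-Bx$.*

*Proof.* It suffices to prove $R_n\to0$. Indeed, $\|z_n-x_n\|=\gamma_n\|e_n\|\le CR_n$, and the distance from $x_n$ to each point of $Z$ is nonincreasing. Lemma 2.2 (iii) then gives (ii) and (iii). In (iv) we have $\inf\alpha_n>0$, so $A_{\gamma_n}y_n+Bx_n=e_n\to0$.

*Case (b).* By (8) and (9), $\liminf\|e_n\|=0$, hence $\liminf R_n=0$. Proposition 3.2 with $\tau_k=t_k$ gives $R_n\to0$.

*Case (a).* Fix $\nu\in\,]0,1]$ and let $\mathscr N=\{n:R_n\ge\nu\}$. Constants $C$ will not depend on $\nu$, whereas constants $C_\nu$ may.

*Step 1: long and short indices.* Call $n$ *long* if $2\beta-h_n\le\min\{\beta,\kappa(1-\tau_*)^2/2\}$, and *short* otherwise. For long $n$, we have $h_n\ge\beta$, $t_n-\tau_*\ge(1-\tau_*)/2$ and $\alpha_n\ge\beta/2$, so $\|e_n\|\le CR_n$. For short $n$, the number $H_n-h_n+2\kappa(1-t_n)^2$ is bounded away from zero.

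On $\mathscr N$ we have $\|e_n\|\ge\nu/C$. By (7) and (9),
$$\sum_{n\in\mathscr N}h_n\Big[\big(H_n-h_n+(t_n-\tau_*)^2(1-t_n)^2\big)\|e_n\|^2+\|\eta_n\|^2\Big]<+\infty .$$
Recall that $a_n=(1-t_n)e_n-\eta_n$ and $x_{n+1}-z_n=(\gamma_n-h_n)e_n$. We obtain a nonnegative summable sequence $(\mu_n)$ such that, for $n\in\mathscr N$,
$$h_n\big[\big(H_n-h_n+(t_n-\tau_*)^2\big)\|e_n\|^2+\|\eta_n\|^2\big]\le\mu_n\quad\text{if $n$ is short},\tag{10}$$
$$(2\beta-h_n)+(1-t_n)^2+\|a_n\|^2+\|x_{n+1}-z_n\|^2\le\mu_n\quad\text{if $n$ is long}.\tag{11}$$
For long $j$, the vectors $a_j+Bz_j$ are uniformly bounded. Lemma 2.2 (ii) and the nonexpansiveness of $U_l$ give
$$\|x_{l+1}-z_j\|\le\|x_l-z_j\|+Ch_l\qquad\text{for all }l.\tag{12}$$
Below, $[m,n]$ is an interval of integers contained in $\mathscr N$. The symbol $o(1)$ refers to $m\to\infty$, with $\nu$ fixed and uniformly in the other indices.

*Step 2: for large $m$, each short $l\in[m,n]$ that comes after a long index of $[m,n]$ satisfies $h_l\le C_\nu\mu_l$.* Let $j$ be the last long index before $l$. By Lemma 2.2 (ii) and the Lipschitz continuity of $R$ and $B$,
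$$\nu\le R_l\le C\big(\|x_l-z_j\|+\|a_j\|+\|b_l\|\big).$$
Moreover, $(1-\tau_*)b_l=\eta_l+(t_l-\tau_*)e_l+\tau_*a_l$. If $\tau_*\neq0$, then $A$ is $|\rho|$-cocoercive, so $\|a_l\|\le\|a_j\|+C\|z_l-z_j\|$, and $z_l=x_l-2\kappa(t_l-\tau_*)e_l$. In all cases there is a constant $C_0$ with
$$\nu\le C_0\big(\|x_l-z_j\|+\|a_j\|\big)+C_0\big(\|\eta_l\|+|t_l-\tau_*|\,\|e_l\|\big).$$
Assume by induction that $h_k\le8C_0^2\nu^{-2}\mu_k$ for $j<k<l$. By (11) and (12), the first term is $o(1)$, hence at most $\nu/2$ for large $m$. The second is then at least $\nu/2$, and (10) gives $h_l\le8C_0^2\nu^{-2}\mu_l$.

*Step 3: the complement of $\mathscr N$ is infinite.* Otherwise, $\mathscr N$ contains all integers from some $m$ on, and we may take $m$ large. If they are all short, (10) and (7) give $\Sigma_1<+\infty$. If one is long, Step 2 and (11) give $h_l(2\beta-h_l)\le C_\nu\mu_l$ for all later $l$, so $\Sigma_2<+\infty$. Both are excluded.

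*Step 4: if $j_0<\dots<j_L$ are the long indices of $[m,n]$, then $R_{j_L}\le CR_{j_0}+o(1)$.* Assume $L\ge1$. For $r<L$, put
$$g_r=x_{j_{r+1}}-x_{j_r+1},\qquad d_r=x_{j_{r+1}}-x_{j_r}=g_r-h_{j_r}e_{j_r},\qquad\ell_r=\sum_{j_r\le k<j_{r+1}}\mu_k .$$
By (12) and Step 2, for $r,r'<L$,
$$\|x_{j_r+1}+g_r-z_{j_{r'}}\|\le\|x_{j_r+1}-z_{j_{r'}}\|+C_\nu\ell_r .$$
Taking $r'=r$ and using (11) gives $\|g_r\|^2\le C_\nu\ell_r$. Squaring the inequality for general $r'$ gives $\langle g_r,x_{j_r+1}-z_{j_{r'}}\rangle\le C_\nu\ell_r$. With (11) again,
$$\langle g_r,x_{j_r+1}-x_{j_{r'}+1}\rangle\le C_\nu(\ell_r+\ell_{r'}).\tag{13}$$

Now let $r+1<L$, and let $\Delta$ be the difference between the indices $j_{r+1}$ and $j_r$. Since $\sigma(1)=\beta$, relations (3) and (4) yield
$$\|\Delta x-2\beta\Delta e\|^2\le\|\Delta x\|^2+4\beta\kappa\|\Delta((t-1)e)\|^2 .$$
By (11), the vector $d_r'=x_{j_{r+1}+1}-x_{j_r+1}$ therefore satisfies $\|d_r'\|^2\le\|d_r\|^2+C(\ell_r+\ell_{r+1})$. But $d_{r+1}=d'_r+g_{r+1}-g_r$, and (13) bounds both $\langle g_{r+1},d_r'\rangle$ and $-\langle g_r,d_r'\rangle$ from above. Hence
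$$\|d_{r+1}\|^2\le\|d_r\|^2+C_\nu(\ell_r+\ell_{r+1}).$$
Summation gives $\|d_{L-1}\|\le\|d_0\|+o(1)\le CR_{j_0}+o(1)$. Finally,
$$R_{j_L}\le R_{j_{L-1}}+\|d_{L-1}\|/\beta\le C\|d_{L-1}\|+o(1).$$

*Step 5: conclusion.* For $n\in\mathscr N$, let $m$ be the least integer with $[m,n]\subset\mathscr N$. By Step 3, $m\to\infty$ with $n$, and $R_m\le CR_{m-1}\le C\nu$. We apply Proposition 3.2 with $\tau_k\equiv\tau_*$. By (10), the sum in that proposition is $o(1)$ on every run of short indices of $[m,n]$.

If $[m,n]$ has no long index, we get $R_n^2\le C\nu+o(1)$. Otherwise $R_{j_0}^2\le C\nu+o(1)$, so Step 4 and Lemma 3.1 bound $R_{j_L}$ and $R_{j_L+1}$ by $C\sqrt\nu+o(1)$. If $n>j_L$, a second application gives $R_n^2\le C\sqrt\nu+o(1)$. Thus $\limsup R_n\le C\nu^{1/4}$, and $\nu$ is arbitrary. □

### 3.3. Convergence of the backward-forward algorithm

The involution of [4] depends on the step, so we can only use it one iteration at a time. We require
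$$\sum_n\max\{\alpha_{n+1}/\alpha_n-1,\,0\}<+\infty.\tag{14}$$
This implies (b), is equivalent to (b) when $\inf\alpha_n>0$, and holds for all nonincreasing steps.

**Theorem 3.4.** *Suppose that the parameters are admissible, that (14) holds, and that $\Sigma_1=\Sigma_2=+\infty$. For every $(A,B)\in\mathscr C$ and every $u_0$, the sequences produced by (BF) satisfy:*

(i) *$\|w_n-u_n\|/\gamma_n$ is nonincreasing and tends to $0$, and $R(v_n)\to0$.*

(ii) *$v_n\rightharpoonup v$ for some $v\in\operatorname{zer}(A+B)$.*

(iii) *$Bv_n\to Bv$ and $A_{\gamma_n}u_n\to-Bv$.*

(iv) *$u_n+\gamma_nBv\rightharpoonup v$ and $w_n+\gamma_nBv\rightharpoonup v$.*

*Proof.* Here we set $a_n=A_{\gamma_n}u_n\in Av_n$ and $e_n=a_n+Bv_n=(u_n-w_n)/\gamma_n$. Then
$$v_{n+1}+\gamma_na_{n+1}=\tilde u_n=v_n+\gamma_na_n-h_ne_n.\tag{15}$$
This recursion is preserved by the normalization at any $x^*\in Z$, which we perform.

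The map $u_n\mapsto\tilde u_n$ is one (FB) iteration for the pair $(B_{-\gamma_n},A_{\gamma_n})$. This pair has constants $(\gamma_n-\beta,\alpha_n)$ in place of $(\rho,\beta)$. So $\kappa$ and $H_n$ are unchanged, and $t_n$ becomes $1-t_n$. By Lemma 2.1 the map is nonexpansive. It moves $u_n$ by $-h_ne_n$ and $\tilde u_n$ by $-h_ne_{n+1}$. Hence $\|e_{n+1}\|\le\|e_n\|$, with $e_{n+1}=e_n$ if $h_n=0$.

Put $p=v_{n+1}+\rho a_{n+1}$, so that $\langle p,a_{n+1}\rangle\ge0$. Since $\tilde u_n=p+\alpha_na_{n+1}$ and $u_{n+1}=p+\alpha_{n+1}a_{n+1}$,
$$\|u_{n+1}\|\le\max\{1,\alpha_{n+1}/\alpha_n\}\,\|\tilde u_n\|.$$
By (5) and (14), $\|u_n\|$ converges and $\sum(\|u_n\|^2-\|\tilde u_n\|^2)<+\infty$. As $\alpha_n\|a_n\|\le\|u_n\|$, (2) shows that $(v_n)$ is bounded. So are $(Bv_n)$ and $(a_n)$.

The proof of (9) from (5) and (6) thus applies, with $u_n$ in place of $x_n$ and $1-t_n$ in place of $t_n$. With (8) and the monotonicity of $\|e_n\|$, it gives $e_n\to0$. Lemma 2.2 yields $R(v_n)\to0$ and $Bv_n\to0$. Hence $a_n\to0$, and $\|v_n\|$ converges. Undoing the normalization, $\|v_n-x^*\|$ converges for every $x^*\in Z$. Lemma 2.2 (iii) gives (ii) and (iii), and (iv) follows. □

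### 3.4. Inexact computation of the iterates

**Corollary 3.5.** *Under the hypotheses of Theorem 3.3, its conclusions hold for every sequence with $\sum\|x_{n+1}-U_nx_n\|<+\infty$.*

*Proof.* We argue as in [1]. The exact sequence started from $x_m$ at time $m$ stays within $\sum_{k\ge m}\|x_{k+1}-U_kx_k\|$ of $(x_n)$, and Theorem 3.3 applies to it. Since $R$ is Lipschitz, $R(x_n)\to0$. The distances to points of $Z$ are nonincreasing up to summable errors, so they converge. The first paragraph of the proof of Theorem 3.3 gives the rest. □

## 4. CONVERGENCE: NECESSARY CONDITIONS

### 4.1. The converse

**Theorem 4.1.** *Suppose that Assumption 1 holds and that $\Sigma_1$ or $\Sigma_2$ is finite. There are bounded linear operators $(A,B)\in\mathscr C$ and initial points such that $\liminf R(x_n)>0$ in (FB) and $\liminf R(v_n)>0$ in (BF). If (a) holds, or if $\Sigma_2$ is finite, one can take $\mathscr H=\mathbf R^2$, and the iterates stay away from the unique solution.*

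*Proof.* For bounded linear operators, $E_\gamma=(I+\gamma A)^{-1}(A+B)$, and (15) shows that $v_n=x_n$ when $u_0=(I+\gamma_0A)x_0$. So we only consider (FB).

*Planar examples.* Let $\tau=1$ if $\Sigma_2$ is finite. Otherwise, if (a) holds, let $\tau=\tau_*$ and use (7). In both situations, $\sum h_n(2\sigma_n(\tau)-h_n)<+\infty$. On $\mathbf C\simeq\mathbf R^2$, define
$$A=\frac{1-\tau}{c+i},\qquad B=\frac\tau{c+i},\qquad c=\beta\tau^2-\rho(1-\tau)^2 .$$
For our values of $\tau$, either $B=0$ or $\operatorname{Re}B^{-1}=\beta$, and either $A=0$ or $\operatorname{Re}A^{-1}=-\rho$. Hence $(A,B)\in\mathscr C$ and $Z=\{0\}$. As $\sigma(\tau)=c+\gamma(1-\tau)$, we have $E_\gamma=1/(\sigma(\tau)+i)$, and
$$|x_{n+1}|^2=\Big(1-\frac{h_n(2\sigma_n(\tau)-h_n)}{1+\sigma_n(\tau)^2}\Big)|x_n|^2 .$$
No factor vanishes, so $|x_n|$ has a positive limit if $x_0\ne0$.

*The remaining case.* Now $\rho=0$, the sequence $(\gamma_n)$ has bounded variation and tends to $0$, and
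$$\sum_nh_n(H_n-h_n+\gamma_n^4)<+\infty.\tag{16}$$
We build operators for which a function travelling at unit speed is an orbit, up to summable errors. Let $\mathscr H=L^2(\mathbf R;\mathbf C)$, regarded as a real space. A function of $\omega\in[-1,1]$, extended by zero, is identified with the corresponding Fourier multiplier.

*Step 1: a frozen step.* For $0\le\gamma\le\bar\gamma=\min\{1/2,\beta\}$ and $|\omega|\le1$, set
$$\hat e_\gamma=\frac{1-\exp(-iH\omega)}H,\qquad\hat b_\gamma=\frac{it\omega}{1+i\beta t\omega},\qquad\hat a_\gamma=\frac{\hat e_\gamma-\hat b_\gamma}{1-\gamma\hat e_\gamma},$$
where $t=\gamma/(2\beta)$, $H=2\gamma-\gamma^2/(2\beta)$ and $\hat e_0=i\omega$. These functions are smooth in $(\gamma,\omega)$, and $\hat b_\gamma-t\hat e_\gamma=O(\gamma^2)$.

Use the algebraic identity (5) in $\mathbf C$, with $\Delta x=1$, $\Delta e=\hat e_\gamma$, $\Delta b=\hat b_\gamma$ and $h=H$. Its left-hand side vanishes, and $Q=0$. Hence
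$$|1-\gamma\hat e_\gamma|^2\operatorname{Re}\hat a_\gamma=P=-\beta|\hat b_\gamma-t\hat e_\gamma|^2=O(\gamma^4).\tag{17}$$
Let $A^\gamma$ and $K^\gamma$ be the skew-adjoint multipliers $i\operatorname{Im}\hat a_\gamma$ and $it\omega$.

*Step 2: gluing.* Fix $\phi$ with $\|\phi\|=1$, whose Fourier transform is smooth and compactly supported in $]-1,1[$. Put $T_n=\sum_{k<n}h_k$ and $\phi_n=\phi(\cdot-T_n)$. Let $\Pi_k$ be multiplication by the indicator function of $[T_k,+\infty[$. Take $N$ such that $\gamma_k\le\bar\gamma$ for $k\ge N$, and define
$$A=A^{\gamma_N}+\sum_{k>N}\Pi_k(A^{\gamma_k}-A^{\gamma_{k-1}})\Pi_k,\qquad K=K^{\gamma_N}+\sum_{k>N}\Pi_k(K^{\gamma_k}-K^{\gamma_{k-1}})\Pi_k .$$
By (b), the series converge in operator norm, so $A$ and $K$ are bounded and skew-adjoint. With $B=K(I+\beta K)^{-1}=K_\beta$, we have $(A,B)\in\mathscr C$.

As $N\to\infty$, both $\|B\|$ and $\|A-A^0\|$ tend to zero. Fix $N$ so that $\|B\|<1/(2\beta)$ and $\|A+B-A^0\|\le\|\phi'\|/2$. Since $A^0\phi_n=\phi_n'$, there is $c_0>0$ with $R(\phi_n)\ge c_0$ for all $n$. Moreover, every
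$$U_n=(I+\gamma_nA)^{-1}\big(I+(\gamma_n-h_n)A-h_nB\big)$$
is invertible, because its second factor is bounded and coercive.

*Step 3: localization.* Let $n\ge N$ and $\psi=f\phi_n$, where the multiplier $f$ belongs to $C^2([-1,1])$. By Plancherel's theorem, the $L^2$ norm of $\psi$ outside $[T_n-r,T_n+r]$ is at most $C\|f\|_{C^2}/(1+r^2)$.

The multiplier $M_k=A^{\gamma_k}-A^{\gamma_{k-1}}$ has $C^2$ norm at most $C|\gamma_k-\gamma_{k-1}|$, and
$$A-A^{\gamma_n}=\sum_{k>n}\Pi_kM_k\Pi_k-\sum_{N<k\le n}\big[\Pi_kM_k(I-\Pi_k)+(I-\Pi_k)M_k\big].$$
Each term involves $\psi$ or $M_k\psi$ only at distance at least $|T_k-T_n|$ from $T_n$. The same holds for $K$. Therefore
$$\|(A-A^{\gamma_n})\psi\|+\|(K-K^{\gamma_n})\psi\|\le C\|f\|_{C^2}\,\zeta_n,\qquad\zeta_n=\sum_{k>N}\frac{|\gamma_k-\gamma_{k-1}|}{1+(T_k-T_n)^2}.\tag{18}$$
Since $h_n=T_{n+1}-T_n\le2\beta$, comparison with an integral bounds $\sum_nh_n/(1+(T_k-T_n)^2)$ uniformly in $k$. Thus $\sum h_n\zeta_n<+\infty$.

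*Step 4: the orbit.* Write $\gamma=\gamma_n$. The resolvent identity gives
$$(B-\hat b_\gamma)\phi_n=(I+\beta K)^{-1}(K-K^\gamma)(I+\beta K^\gamma)^{-1}\phi_n,$$
and the definition of $\hat a_\gamma$ gives
$$(I+\gamma A)(E_\gamma-\hat e_\gamma)\phi_n=(A-\hat a_\gamma)(1-\gamma\hat e_\gamma)\phi_n+(B-\hat b_\gamma)\phi_n .$$
By (17) and (18), $\|(E_\gamma-\hat e_\gamma)\phi_n\|\le C(\zeta_n+\gamma_n^4)$.

Next, $\phi_{n+1}=\exp(-ih_n\omega)\phi_n$, and $h\mapsto(1-\exp(-ih\omega))/h$ is $1$-Lipschitz for $|\omega|\le1$. Consequently,
$$\|U_n\phi_n-\phi_{n+1}\|\le Ch_n\big(\zeta_n+\gamma_n^4+H_n-h_n\big),$$
which is summable by (16). Choose $n_0\ge N$ such that the sum from $n_0$ on is at most $\beta c_0/2$, and take $x_0=(U_{n_0-1}\cdots U_0)^{-1}\phi_{n_0}$. Nonexpansiveness gives $\|x_n-\phi_n\|\le\beta c_0/2$ for $n\ge n_0$. Hence $R(x_n)\ge c_0/2$. □

Combining Theorems 3.3, 3.4 and 4.1 gives the announced test.

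**Corollary 4.2.** *Under Assumption 1, $R(x_n)\to0$ in (FB) for all $(A,B)\in\mathscr C$ and all initial points if, and only if, $\Sigma_1=\Sigma_2=+\infty$. In case (a), this is also equivalent to weak convergence to a solution for all pairs and initial points. Under (14), the same statements hold for the sequence $(v_n)$ of (BF).*

### 4.2. Discussion

**4.2.1. About the assumptions.** In [4] the step is constant, $\gamma<2\min\{\alpha,\beta\}$, and $0\le\lambda_n\le\delta'$ with $\sum\lambda_n(\delta'-\lambda_n)=+\infty$, where $\delta'=1/2+\min\{\alpha,\beta\}/\gamma$. Then $\rho=\gamma-\alpha<\beta$. The identity
$$2\kappa(H-h)=(2\alpha-h)(2\beta-h)-(\gamma-h)^2,$$
taken at $h=\gamma\delta'$, shows that $\delta'\le\delta$. Both of our series dominate $\sum\gamma_n^2\lambda_n(\delta_n-\lambda_n)$. Hence Theorems 3.3 and 3.4 contain the convergence statements of [4, Theorems 3.2 and 3.4]. They also cover the parameter conditions of [10, Proposition 4.4], those of [5] for $\rho<\beta$, and the condition of [7] for bounded steps.

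**4.2.2. Novelty.** The bound $\delta$, the involution, the relocation and the use of rotations as counterexamples come from the works cited above. Identity (6) reflects the observation of [12] that the scaled relative graph of a composition of averaged operators is smaller than the disk given by averagedness. The contributions here are the two-series test on the closed parameter region, the control of alternating long and short steps, and the infinite-dimensional obstruction at $(0,2)$.

**4.2.3. On the two series.** They may diverge thanks to different iterations. Take $\rho>0$, $\lambda_n\equiv1$ and $\gamma_n\in\{2\rho,2\beta\}$. Every iteration is then critical, and each of the two steps fails when used alone. Yet (FB) converges on all of $\mathscr C$ as soon as both occur infinitely often, in any order.

**4.2.4. Summing up.** For $\rho=0$ and nonincreasing steps with $\gamma_0<2\beta$, the test reduces, for both algorithms, to
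$$\sum_n\lambda_n\gamma_n^2\Big(2-\frac{\gamma_n}{2\beta}-\lambda_n+\gamma_n^3\Big)=+\infty .$$
For $\gamma_n=\beta(n+1)^{-p}$ with $p\ge0$, it gives the following thresholds.

| Relaxation $\lambda_n$ | Series that must diverge | The residual always vanishes if, and only if |
|---|---|---|
| $1$ | $\sum\gamma_n^2$ | $p\le1/2$ |
| $2-\gamma_n/\beta$ | $\sum\gamma_n^3$ | $p\le1/3$ |
| $2-\gamma_n/(2\beta)$ | $\sum\gamma_n^5$ | $p\le1/5$ |

## 5. FURTHER REMARKS

(i) For (FB), one admissible case is not covered: $\rho=0$, with steps of unbounded variation and parameters accumulating at $(0,2)$. For (BF), we have not examined how far (14) can be weakened.

(ii) The wave packet disproves the convergence of the residual, not the weak convergence of the iterates. In the last line of the table, the planar example with $\tau=0$ rules out weak convergence for $p>1/3$. We do not know whether weak convergence always holds for $1/5<p\le1/3$.

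(iii) Theorems 3.3 and 3.4 apply to convex minimization, with $A=\partial f$ and $B=\nabla g$. Our counterexamples do not derive from potentials, so necessity is not claimed in that setting.
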